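# Heuristic Search for Domain-Independent Dynamic Programming without Monoids or Cost Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuroiwa and Beck proved that heuristic search solves a finite dynamic programming model if its costs come from an isotone monoid and the model is acyclic or cost-algebraic. We give a search algorithm that needs neither a monoid nor the absence of improving cycles. It uses dominance, dual bounds, and forced transitions, expands no state twice, and is correct under the Principle of Optimality alone. Suppose that the costs on cycles are built piecewise from a composition-closed family in which the non-improving arguments of each map form an interval. Then the algorithm finds the exact optimal value, and decides whether it is attained, with an expected polynomial number of elementary operations and single-cycle subproblems. This class contains all models of the earlier theorem, on which no subproblem arises, as well as piecewise concave and piecewise nonexpansive costs. One interval cannot be relaxed to two: convex costs require exponentially many queries.

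## 1. Introduction

In domain-independent dynamic programming (DIDP), a user writes an optimization problem as a state transition system in the formalism DyPDL and passes it to a general solver. The guarantee for these solvers is due to Kuroiwa and Beck [1, Theorems 10, 11, and 13]. Their heuristic search terminates on a finite model, with an optimal solution or a proof of infeasibility, under two hypotheses:

1. Every cost expression has the form $x\mapsto w\times x$ for a single isotone monoid.
2. The model is acyclic, or the monoid is a cost algebra, so that no transition lowers a cost.

DyPDL itself is more liberal, and its Principle of Optimality asks only that cost expressions be nondecreasing. The first hypothesis excludes models that mix addition, discounting, and saturation. The second excludes every cycle worth traversing. With such cycles, the best solutions may be exponentially long, and the infimum of the costs may be irrational or unattained.

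We remove the first hypothesis and replace the second with an order-theoretic condition that allows improving cycles. The main idea is to draw an improving cycle *uniformly at random* and to repeat it to its limit. There are exponentially many candidates, but they can be sampled using monotonicity alone, and a random one is likely to eliminate half of those that matter.

### 1.1. Related Work

Later work on DIDP has strengthened pruning through transition dominance [2] and constraint propagation [3]. Cost-algebraic search is due to Edelkamp et al. [4]. Search with functional costs goes back to Martelli and Montanari [5] and Knuth [6]; Knuth's algorithm requires that no function lower its argument. Thomas et al. [7] use functions as path costs within a cost algebra. We take from LAO* [8] the alternation between expanding states and solving the explicit graph.

Improving cycles are well understood for affine maps, which give linear systems with two variables per inequality [9, 10]. Bodirsky and Mamino [11] have a strongly polynomial algorithm for a class of constraints that includes $x\le\varphi(y)$ with $\varphi$ nondecreasing and piecewise affine. This is the closest algorithmic result known to us, and we do not claim the piecewise affine case as new. These algorithms calculate with linear coefficients, whereas ours works on any totally ordered set.

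Taking the limit of a cycle is standard for energy problems [12]. Order completions yield decidability of threshold questions for broad classes of monotone systems [13]. Gershuni [14] describes how closed walks determine solutions for arbitrary monotone maps on chains, but gives no algorithm for finding them.

Our sampler adapts the rounding of monotone branching programs of Gopalan, Klivans, and Meka [15], followed by rejection as in Dyer [16]. Halving an implicit candidate set by a random draw is familiar from slope selection [17]. Our lower bound uses a multiscale sawtooth reminiscent of Yarotsky's [18].

### 1.2. Contributions

- We give a heuristic search that is correct for every model satisfying the Principle of Optimality (Theorem 2).
- Under the interval condition, it reduces a finite model to polynomially many single-cycle problems in expectation. The bound does not depend on the numbers in the model. On the models of [1], the search is deterministic and polynomial in the size of the state transition graph, and it needs no single-cycle problem.
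- For piecewise concave fractional-linear costs, possibly discontinuous, it runs in expected polynomial bit complexity with no oracle (Corollary 2).
- With two intervals in place of one, exponentially many queries are necessary (Theorem 3).

### 1.3. Overview

Section 2 recalls DyPDL, and Section 3 introduces our conditions on costs. Section 4 solves explicit graphs, and Section 5 builds the heuristic search on it. Section 6 proves the lower bound, and Section 7 concludes.

## 2. DyPDL Models

We follow [1] and treat minimization; maximization follows by reversing the order. Costs lie in a totally ordered set $A$, which in [1] is $\mathbb Q$ or the carrier of the monoid.

A model has a target state $S^0$, finitely many transitions, state constraints, and base states $S$ with costs $\mathsf{base}(S)\in A$. We assume that $S^0$ satisfies the constraints, since the model is otherwise infeasible.

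The *state transition graph* is generated from $S^0$. Base states have no outgoing edges. Any other state $S$ has an edge $e=(S,S[\![\tau]\!])$ for each applicable transition $\tau$ whose result satisfies the constraints. This edge carries the map $\varphi_e=\mathsf{cost}_\tau(\cdot,S):A\to A$. For a walk $P=e_1\cdots e_k$, put
$$\varphi_P=\varphi_{e_1}\circ\cdots\circ\varphi_{e_k}.$$
An *$S$-solution* is a walk $P$ from $S$ to a base state $S'$, and its cost is $\varphi_P(\mathsf{base}(S'))$. A *solution* is an $S^0$-solution.

We call the model *finite* if this graph is finite. It satisfies the *Principle of Optimality* if every $\varphi_e$ is nondecreasing, which we assume throughout.

A model may provide three kinds of redundant information.

- **Dominance.** If $S'\preceq_a S$, then each $S'$-solution is matched by an $S$-solution that is neither costlier nor longer.
- **Dual bounds.** Every $S$-solution costs at least $\eta(S)$.
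- **Forced transitions.** If $\tau$ is forced in $S$, then each $S$-solution is matched by one that starts with $\tau$ and is neither costlier nor longer. The set $\mathcal T^*(S)$ consists of one forced transition if one is identified, and of all applicable transitions otherwise.

**Example 1.** Let $S^0$ have an identity edge to a base state of cost $10$, and two loops with maps
$$\varphi_1(x)=x/2+1,\qquad \varphi_2(x)=\max\{0,2x-3\}.$$
The first loop alone approaches cost $2$ without attaining it, and the second alone only raises the cost. Applying $\varphi_1$ four times and then $\varphi_2$ three times gives the optimum $0$. The model violates the second hypothesis of [1]. It also violates the first, because two maps $x\mapsto w\times x$ of an isotone monoid cannot cross.

## 3. Costs on Cyclic Graphs

### 3.1. Completed Costs

We need values that record both an infimum and whether it is attained.

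**Definition 1.** Let $\hat A$ be the set of upward-closed subsets of $A$, with $z\le z'$ iff $z\supseteq z'$. We identify $a\in A$ with $\{a':a'\ge a\}$ and write $\bot=A$ and $\top=\emptyset$. A nondecreasing map $\varphi:A\to A$ extends to $\hat A$ by
$$\varphi(z)=\{a: a\ge\varphi(t)\text{ for some }t\in z\}.$$

The set $\hat A$ is totally ordered, and infima are unions. Extension respects composition, and extended maps preserve all infima. In particular, $\varphi(\top)=\top$. We allow $\eta$ to take values in $\hat A$.

Let $V(S)\in\hat A$ be the infimum of the costs of the $S$-solutions. Then:

- the model is infeasible iff $V(S^0)=\top$;
- it has an optimal solution iff $V(S^0)\in A$;
- it has a solution cheaper than $\theta\in A$ iff $V(S^0)<\theta$.

For $A=\mathbb Q$, the elements other than $\bot,\top$ are the rationals and the sets $r^+=\{a:a>r\}$ with $r$ real. We write $r(z)$ for the real infimum of such an element $z$.

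### 3.2. Families of Cost Maps

An *interval* is an order-convex set, possibly empty.

**Definition 2.** The *stable set* of a nondecreasing map $\psi:\hat A\to\hat A$ is
$$\operatorname{St}(\psi)=\{z\in\hat A\setminus\{\bot,\top\}:\psi(z)\ge z\}.$$
A *family* is a composition-closed set of nondecreasing maps of $\hat A$ that contains the identity and the constants. It is *tame* if each stable set is a finite union of intervals, and *connected* if each stable set is an interval.

Adding the identity and the constants to a composition-closed set preserves closure, and their stable sets are intervals. We therefore add them tacitly.

**Lemma 1.** For any $A$, the maps with $\psi(z)\ge z$ for all $z$ give a connected family. For $A=\mathbb Q$, consider continuous nondecreasing functions $\psi:\mathbb R\to\mathbb R$ with $\psi(\mathbb Q)\subseteq\mathbb Q$. Each of the following classes gives a connected family:

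- the concave functions;
- the nonexpansive functions, for which $\psi(t)-t$ is nonincreasing;
- the expansive functions, for which $\psi(t)-t$ is nondecreasing.

The piecewise polynomial functions give a tame family. So do the convex functions, with at most two intervals in each stable set.

*Proof.* All these classes are closed under composition, and the first claim is immediate. For the others, let $J=\{t\in\mathbb R:\psi(t)\ge t\}$. It has at most one component in the three listed classes, finitely many for piecewise polynomials, and at most two for convex functions.

By continuity, $r(\psi(z))=\psi(r(z))$, so $z\in\operatorname{St}(\psi)$ implies $r(z)\in J$. Let $z_1<z<z_2$, where $z_1,z_2$ are stable and $r(z_1),r(z_2)$ lie in one component of $J$. The element $z$ is the infimum of the rationals $a$ with $z\le a<z_2$. Each such $a$ lies in $J$, so $\psi(a)\ge a\ge z$. Taking infima gives $\psi(z)\ge z$. Thus each component of $J$ accounts for at most one interval. ∎

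**Definition 3.** A *description* of an edge $e$ in a family $\mathcal F$ is a partition of $\hat A$ into finitely many intervals, each with a member of $\mathcal F$ that agrees with $\varphi_e$ on it. These members are the *pieces*. A model is *piecewise $\mathcal F$* if a description is supplied for every edge that lies on a cycle.

Edges outside cycles are unrestricted, and a described map may jump between pieces. Every model is piecewise $\mathcal F$ for the family of all nondecreasing maps.

**Example 2.** The loops of Example 1 have three affine pieces in total. The model is therefore piecewise concave, although $\varphi_2$ is not concave.

### 3.3. Model of Computation

An *elementary operation* is one of the following: comparing two elements of $\hat A$; evaluating an edge map, a piece, or another expression of the model; locating an element in a description; or an arithmetic or random-bit operation on integers of polynomial length.

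A *limit query* takes a closed walk $C$ and $c\in\hat A$, and returns
$$\varphi_C^*(c)=\inf_{k\ge0}\varphi_C^k(c).$$
This is our optimization problem for a single cycle with a single exit of cost $c$. Since $\varphi_C$ preserves infima, $\varphi_C^*(c)$ is the greatest $z\le c$ with $\varphi_C(z)\ge z$. In Example 1, $\varphi_1^*(10)=2^+$.

Some access beyond evaluation on $A$ is unavoidable. Let $t\le\infty$ be the halting time of a Turing machine. The map $x\mapsto\max\{x-1,-t\}$ is nonexpansive, and it is computable on $\mathbb Q$ by simulating $\lceil|x|\rceil+1$ steps. A loop with this map and an exit of cost $0$ has an optimal solution iff the machine halts.

## 4. Solving an Explicit Graph

A *cost graph* has $n$ vertices with terminal values $b_u\in\hat A$, and $m$ edges with maps $\varphi_e$ that preserve all infima. Each edge on a cycle has a description in $\mathcal F$, and there are $K$ pieces in total. We wish to compute
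$$x^*_u=\inf\{\varphi_P(b_w): P\text{ is a possibly empty walk from }u\text{ to some }w\}.$$
Because the maps preserve infima, $x^*$ satisfies
$$x\le b,\qquad x_u\le\varphi_e(x_w)\quad\text{for every edge }e=(u,w).\tag{1}$$
By induction along walks, every solution of (1) is at most $x^*$.

The algorithm maintains labels $x\ge x^*$ that only decrease. For an edge $e=(u,w)$ on a cycle, the *active interval* is the interval of its description that contains $x_w$, and the *active piece* $\psi_e$ is the corresponding piece. We write $\psi_P$ for the composite of the active pieces along $P$.

The *signature* of $x$ consists of the active intervals and the set of vertices labeled $\bot$. It can change at most $K+n$ times and never returns to an earlier value.

Let $W_v$ be the set of closed walks at $v$ with between $1$ and $n$ edges, so $|W_v|\le(m+1)^n$. The walks that *improve* a value $y$ are
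$$I(v,y)=\{C\in W_v:\psi_C(y)<y\}.$$
Here the active pieces are applied even outside their intervals. Thus $\psi_C$ is a fixed member of $\mathcal F$ for as long as the signature is fixed.

### 4.1. Sampling an Improving Walk

**Lemma 2.** If $I(v,y)\ne\emptyset$, an exactly uniform element of it can be drawn with an expected number of elementary operations polynomial in $n$ and $m$.

*Proof.* Use only edges that lie on cycles. For $0\le k\le n$, let $W_{k,u}$ be the set of $k$-edge walks from $u$ to $v$. We implicitly order each $W_{k,u}$ and give each walk an estimate $\operatorname{est}(P)\le\psi_P(y)$. The estimates will be nondecreasing along the order and constant on *blocks* of ranks $[r_j,r_{j+1})$, where
$$r_0=1,\qquad r_{j+1}=\lfloor(1+1/n)r_j\rfloor+1.$$
Each list has $O(n^2\log(m+1))$ blocks.

The empty walk at $v$ has estimate $y$. For $k\ge1$, each edge $e=(u,w)$ and each block of $W_{k-1,w}$ give a *run* of walks $eP$ with the common provisional estimate $\psi_e(\operatorname{est}(P))$. Order $W_{k,u}$ by sorting these runs. Then give each walk the provisional estimate of the first walk in its new block. Monotonicity preserves the inequality $\operatorname{est}(P)\le\psi_P(y)$.

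We store only the runs and blocks, with their sizes and estimates, so the construction is polynomial. A rank in $W_{k,u}$ determines a run, and hence a first edge and a rank in a list of level $k-1$. We can therefore recover a walk from its rank.

We claim that, for every downward-closed $D\subseteq\hat A$,
$$|\{P\in W_{k,u}:\operatorname{est}(P)\in D\}|\le(1+1/n)^k\,|\{P\in W_{k,u}:\psi_P(y)\in D\}|.\tag{2}$$
This is clear for $k=0$. For $k\ge1$, the walks whose provisional estimate lies in $D$ occupy the ranks $1,\dots,q$ for some $q\ge0$. Apply the induction hypothesis to the downward-closed sets $\psi_e^{-1}(D)$ and sum over $e$. This bounds $q$ by $(1+1/n)^{k-1}$ times the cardinality on the right of (2). After rounding, the walks with an estimate in $D$ are those in blocks that start at a rank at most $q$. There are at most $(1+1/n)q$ of them, which proves (2).

The set $R=\{C\in W_v:\operatorname{est}(C)<y\}$ contains $I(v,y)$, and $|R|<3|I(v,y)|$ by (2). It is a union of prefixes of the lists $W_{k,v}$, so we can draw from it uniformly by rank. Repeat until the drawn walk satisfies $\psi_C(y)<y$. ∎

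### 4.2. The Algorithm

We first define the *jump* along a closed walk $C=e_1\cdots e_\ell$ at $v$, where $e_i=(v_{i-1},v_i)$ and $v_0=v_\ell=v$. Using the current labels, put
$$s_\ell(t)=t,\qquad s_{i-1}(t)=\min\{x_{v_{i-1}},\varphi_{e_i}(s_i(t))\}.$$
The jump computes $c=s_0(\top)$ and $z=\varphi_C^*(c)$, and then all the values $s_i(z)$. Finally, it replaces $x_{v_i}$ by $\min\{x_{v_i},s_i(z)\}$ for $i=1,\dots,\ell$.

> **Algorithm 1.** Set $x\leftarrow b$ and repeat:
>
> 1. Put $x^0=x$. For $i=1,\dots,n$ and all $u$, compute $x^i_u=\min\{x^{i-1}_u,\ \min_{e=(u,w)}\varphi_e(x^{i-1}_w)\}$. Set $x\leftarrow x^n$.
> 2. If $x^n=x^{n-1}$, return $x$.
> 3. If $x^n$ and $x^0$ have the same signature, find a *pivot* $(v,y)$ by Lemma 3, draw $C$ uniformly from $I(v,y)$, and jump along $C$.

Step 1 is the Bellman–Ford algorithm, and the next lemma is its usual cycle detection argument.

**Lemma 3.** If $x^n\ne x^{n-1}$, we can find in polynomially many elementary operations a vertex $v$, a value $y=x^i_v\notin\{\bot,\top\}$, and a walk $C_0\in W_v$ with $\varphi_{C_0}(y)<y$. If $x^n$ and $x^0$ have the same signature, then $C_0\in I(v,y)$.

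*Proof.* Suppose that the label of $u_k$ drops in round $k$. Then $x^k_{u_k}=\varphi_e(x^{k-1}_{u_{k-1}})$ for some edge $e=(u_k,u_{k-1})$. If $k\ge2$, the label of $u_{k-1}$ dropped in round $k-1$, because otherwise the same value would have been available a round earlier.

Starting in round $n$, we obtain $u_n,\dots,u_0$. Two of them coincide, say $u_i=u_j=v$ with $i<j$. The walk $C_0$ between them maps $y=x^i_v$ to $x^j_v<x_v^{j-1}\le y$. This strict inequality excludes $y=\bot$ and $y=\top$.

Each argument along $C_0$ lies between the labels of its vertex in $x^n$ and $x^0$. If the signatures agree, it lies in the active interval, so $\psi_{C_0}(y)=\varphi_{C_0}(y)$. ∎

Call an iteration *quiet* if it does not return and leaves the signature unchanged.

**Lemma 4.** Algorithm 1 maintains $x\ge x^*$, and it returns $x^*$ if it halts. After a quiet iteration with pivot $(v,y)$ and walk $C$, the value $z$ of the jump satisfies
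$$x_v\le z<y,\qquad z\in\operatorname{St}(\psi_C).$$

*Proof.* Step 1 preserves $x\ge x^*$ by (1). In a jump, (1) shows that $t\ge x_v^*$ implies $s_i(t)\ge x^*_{v_i}$ and $\varphi_C(t)\ge x_v^*$. Hence $c\ge x_v^*$, then $z\ge x_v^*$, and the new labels are at least $x^*$. A returned vector satisfies (1), so it equals $x^*$.

Nondecreasing maps on a chain distribute over finite minima, so $s_0(t)=\min\{c,\varphi_C(t)\}$. Since $z\le c$ and $z\le\varphi_C(z)$, we have $z\le s_0(z)$. Moreover, $z\le c\le x^n_v\le y$.

For $1\le i\le\ell$, the value $s_i(z)$ lies between the labels of $v_i$ after and before the jump. In a quiet iteration it therefore lies in the active interval of $e_i$, and
$$s_{i-1}(z)\le\varphi_{e_i}(s_i(z))=\psi_{e_i}(s_i(z)).$$
Composing these inequalities gives $z\le s_0(z)\le\psi_C(z)$. As $\psi_C(y)<y$, we have $z<y$, and in particular $z\ne\top$. The new label of $v$ is at most $z$. It is not $\bot$, because $x_v^0\ge y>\bot$ and the iteration is quiet. Hence $z\ne\bot$. ∎

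### 4.3. Termination and Complexity

**Theorem 1.** If $\mathcal F$ is tame, Algorithm 1 returns $x^*$ after finitely many iterations. If $\mathcal F$ is connected, the expected number of iterations is at most $2\Lambda$, where
$$\Lambda=(K+n+1)\bigl(1+n+n^2\log_2(m+1)\bigr).$$
Each iteration makes at most one limit query.

*Proof.* Call a maximal sequence of consecutive quiet iterations a *phase*. There are at most $K+n+1$ iterations that are not quiet, and at most $K+n+1$ phases. The maps $\psi_C$ are fixed within a phase.

Suppose that a pair $(v,C)$ is used repeatedly in a phase. Lemma 4 gives values $y_1>z_1\ge y_2>z_2\ge\cdots$, where each $z_j$ is in $\operatorname{St}(\psi_C)$ and no $y_j$ is. The $z_j$ therefore lie in different intervals of the stable set. If $\mathcal F$ is tame, each of the finitely many pairs is used finitely often, and the algorithm halts.

Now let $\mathcal F$ be connected, and define
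$$B_v(y)=\{C\in W_v:\operatorname{St}(\psi_C)\text{ is nonempty and all its elements are less than }y\}.$$
This set can only shrink when $y$ decreases. For a pivot $(v,y)$ we have $B_v(y)\subseteq I(v,y)$. In a quiet iteration, the drawn walk belongs to $B_v(y)$: its stable set is an interval that contains $z<y$ and omits $y$.

Before a draw, list $B_v(y)$ as $C_1,\dots,C_k$, so that the downward closures of the stable sets increase under inclusion. Call the iteration *unlucky* if it draws some $C_j$ with $j>k/2+1$. There are at most $k/2\le|I(v,y)|/2$ such walks. Given any history, an iteration is thus unlucky with probability at most $1/2$.

Consider a quiet iteration that is not unlucky, and let it draw $C_j$. For every $i\ge j$, the set $\operatorname{St}(\psi_{C_i})$ contains an element at least $z$, so $C_i\notin B_v(z)$. Every later pivot $(v,y')$ of the phase has $y'\le z$, and hence
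$$|B_v(y')|\le j-1\le k/2.$$
Quiet iterations have $k\ge1$. Each phase therefore contains at most $1+\log_2|W_v|$ iterations at $v$ that are not unlucky.

Altogether, at most $\Lambda$ iterations are not unlucky. The total number of iterations is stochastically dominated by the number of fair coin tosses needed to obtain $\Lambda$ heads, whose mean is $2\Lambda$. ∎

## 5. Heuristic Search for DyPDL

### 5.1. The Search Algorithm

The search maintains a subgraph $H$ of the state transition graph, initially the single vertex $S^0$. *Expanding* $S$ adds the edges of the transitions in $\mathcal T^*(S)$ and their endpoints. A *frontier state* is a state of $H$ that is neither expanded nor a base state. We regard $H$ as a cost graph with terminal value $\mathsf{base}(S)$ at base states and $\top$ elsewhere.

Without a monoid, a path has no scalar $g$-value, so the dominance test of [1] is unavailable. We use dominance to transfer lower bounds instead. Form a cost graph $H'$ from $H$ by treating each frontier state $T$ in one of two ways:

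- give $T$ the terminal value $\eta(T)$; or
- add a *link* from $T$ to one non-frontier state $S$ of $H$ with $T\preceq_a S$, carrying the map $z\mapsto\max\{\eta(T),z\}$.

The map of a link preserves infima. It has a description with at most two pieces, a constant and the identity. Limit queries may involve links.

A choice of links is *admissible* if every edge on a cycle of $H'$ has a description. The empty choice is always admissible, and every choice is admissible when all edges are described. Links may, for instance, be added greedily subject to this test.

> **Algorithm 2.** Repeat the following, computing all values by Algorithm 1:
>
> 1. Compute the value $\overline\gamma$ of $S^0$ in $H$.
> 2. Choose admissible links, and compute the values $h(S)$ in $H'$.
> 3. For each frontier state $T$, compute $f(T)=\inf_P\varphi_P(h(T))$ over the walks $P$ from $S^0$ to $T$ in $H$.
> 4. Let $O=\{T:f(T)<\overline\gamma\}$. If $O=\emptyset$, return $\overline\gamma$. Otherwise, expand any state of $O$.

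The quantity $f(T)$ is the value of $S^0$ in $H$ when $T$ has terminal value $h(T)$ and all other states have $\top$. It plays the role of $g(T)\times\eta(T)$ in [1].

**Lemma 5.** In every iteration,
$$\min\{\overline\gamma,\ \min_T f(T)\}\le V(S^0)\le\overline\gamma.$$

*Proof.* The upper bound holds because the walks from $S^0$ to base states in $H$ are solutions.

We next show that $h(S)$ is at most the cost of any $S$-solution $\sigma$, for every $S$ in $H$. We use induction on the length of $\sigma$, and for each length we treat the non-frontier states first.

- If $S$ is a base state, then $\sigma$ is empty and $h(S)=\mathsf{base}(S)$.
- If $S$ is expanded, we may assume, without increasing cost or length, that $\sigma$ starts with a transition in $\mathcal T^*(S)$. Its first edge $e=(S,S')$ then belongs to $H$. Apply the induction hypothesis to the rest of $\sigma$, and use $h(S)\le\varphi_e(h(S'))$.
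- If $S$ is an unlinked frontier state, then $h(S)=\eta(S)$.
- If $S$ is linked to $S'$, then $h(S)=\max\{\eta(S),h(S')\}$. The non-frontier state $S'$ has a solution that is neither costlier nor longer than $\sigma$, and the claim is already known for that solution.

Thus $h(S^0)\le V(S^0)$.

A walk from $S^0$ in $H'$ that meets no frontier state contributes at least $\overline\gamma$ to the infimum $h(S^0)$. A walk whose first frontier state is $T$ contributes at least $f(T)$. This gives the lower bound. ∎

### 5.2. Completeness, Optimality, and Complexity

In the next theorem, $n$, $m$, and $K$ count the states, edges, and pieces of the state transition graph. The rules that choose links and states are arbitrary, and we do not count their own running time.

**Theorem 2.** Let a DyPDL model satisfy the Principle of Optimality and be piecewise $\mathcal F$. Algorithm 2 expands no state twice and has the following properties.

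1. If it halts, it returns $V(S^0)$. This holds for every $\mathcal F$, and also for infinite models.
2. If the model is finite and $\mathcal F$ is tame, it halts with probability one.
3. If the model is finite and $\mathcal F$ is connected, the expected number of elementary operations and limit queries is polynomial in $n$, $m$, and $K$. Each queried walk has at most $n$ edges.
4. Part 3 applies to every finite monoidal model with an isotone monoid that is acyclic or cost-algebraic. On these models the algorithm needs no limit query and no random choice. If $\eta$ takes values in $A\cup\{\top\}$, so do all computed values.

*Proof.* Only frontier states are expanded. When $O=\emptyset$, the two bounds of Lemma 5 coincide, which proves part 1.

A finite model allows at most $n+1$ iterations, each with at most $n+2$ calls of Algorithm 1. Each call has at most $n$ vertices, $m+n$ edges, and $K+2n$ pieces. Parts 2 and 3 follow from Theorem 1 and Lemma 2.

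For part 4, an acyclic model needs no descriptions, and we supply none. A cycle of $H'$ cannot consist of links only, so admissibility makes $H'$ acyclic. In a cost-algebraic model, $w\times x\ge\mathbf 1\times x=x$. Every edge is then a single piece from the first family of Lemma 1, and neither edges nor links lower a value.

In both cases no closed walk satisfies $\varphi_C(y)<y$. By Lemma 3, every call of Algorithm 1 returns in its first iteration, having used only evaluations and comparisons. ∎

The returned value decides feasibility, attainment, and every threshold question. If it lies in $A$, some solution in $H$ attains it. To find one, repeat Bellman–Ford rounds on $H$ from its terminal values until the label of $S^0$ equals $V(S^0)$, and trace the minima back. This takes $O((n+m)(L+1))$ operations, where $L$ is the length of the solution produced.

As with A*, a dual bound can take the place of finiteness.

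**Corollary 1.** Suppose that Algorithm 2 always expands a state of $O$ with the least $f$-value. Then it expands only states $T$ with
$$\inf_P\varphi_P(\eta(T))\le V(S^0),$$
where $P$ ranges over all walks from $S^0$ to $T$. If there are finitely many such states, parts 2 and 3 of Theorem 2 hold even for an infinite model. The parameters then refer to $S^0$, these states, their outgoing edges, and their successors.

*Proof.* The selected state has $f(T)<\overline\gamma$, so Lemma 5 gives $f(T)\le V(S^0)$. Since $h(T)\ge\eta(T)$, the displayed infimum is at most $f(T)$. The proof of Theorem 2 uses only the generated graph. ∎

### 5.3. Fractional-Linear Costs

For explicit cost expressions, limit queries can be answered directly. We give a nonlinear class, which includes saturating costs of the form $ax/(b+x)$ on $x\ge0$, with $a,b>0$.

**Corollary 2.** Consider a finite model over $\mathbb Q$. Suppose that each edge map is nondecreasing and is given by finitely many rational breakpoints, its values at them, and a concave expression $(ax+b)/(cx+d)$ with rational coefficients on each remaining open interval. Then $V(S^0)$ can be computed without error in expected time polynomial in the bit size of the labeled state transition graph.

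*Proof.* Affine expressions are concave on all of $\mathbb R$. A non-affine, concave, nondecreasing expression has its pole to the left of its interval. The pole is strictly to the left, because the map is bounded below on the interval by its value at the left breakpoint. Continue the expression to the left of that breakpoint by its tangent. This gives a concave piece on $\mathbb R$. Use constant pieces at the breakpoints, at $\bot$, and at $\top$. By Lemma 1, Theorem 1 applies to the whole graph.

Consider a limit query $(C,z_0)$. By monotonicity, each breakpoint of each edge of $C$ contributes at most two breakpoints to $\varphi_C$. Hence $\varphi_C$ is piecewise fractional-linear and can be computed in polynomial time. Let $Z$ consist of its breakpoints and the isolated real fixed points of its expressions. These are rationals or quadratic irrationals of polynomial size.

The sign of $\varphi_C(t)-t$ is constant on each component of $\mathbb R\setminus Z$. The greatest $z\le z_0$ with $\varphi_C(z)\ge z$ is therefore $z_0$, or $\bot$, or an element $r$ or $r^+$ with $r\in Z$. We test these candidates.

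After $t$ iterations, the real part of each label is the image of a polynomial-size number of degree at most two under $O(nt)$ fractional-linear maps of polynomial size. The first $t$ iterations thus take expected time polynomial in $t$ and the input size. By the coin-tossing bound in the proof of Theorem 1, every fixed moment of the number of iterations is polynomial. ∎

## 6. Two Intervals Require Exponentially Many Queries

Convex maps have stable sets with at most two intervals, so Algorithm 2 terminates on them. We show that no algorithm achieves a polynomial bound. The algorithm knows the graph and accesses the edge maps by evaluations and limit queries, which are answered exactly. An evaluation is charged $1$, a limit query is charged the length of its walk, and all other computation is free.

**Theorem 3.** For each $d\ge1$, there is a set of models over $\mathbb Q$ with a common graph of $d+2$ states and $2d+2$ edges, all with convex nondecreasing edge maps, such that the following holds. Any randomized algorithm that decides, with error at most $1/3$, whether a solution of cost less than $1$ exists has expected charge at least $(2^d-1)/15$ on one of these models.

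Put $N=2^d$. We first use $d$ binary choices between convex maps to produce a concave function with $N-1$ corners.

**Lemma 6.** There are increasing, convex, piecewise affine maps $p_{i,0},p_{i,1}$ with rational data, for $1\le i\le d$, with the following property. If $\lambda_i=\min\{p_{i,0},p_{i,1}\}$, then $E=\lambda_d\circ\cdots\circ\lambda_1$ is concave, has slopes in $(0,1]$, and has corners exactly at $1,\dots,N-1$.

*Proof.* Let $\varepsilon>0$ be a small rational, and put $\varepsilon_i=\varepsilon5^{-i}$. Given $\lambda_1,\dots,\lambda_{i-1}$, put
$$t_k=(\lambda_{i-1}\circ\cdots\circ\lambda_1)(k2^{d-i})\qquad(0<k<2^i).$$
Define $\lambda_i$ to be continuous, piecewise affine, and equal to the identity to the left of $t_1$. At $t_k$, its slope falls by $\varepsilon_i$ if $k$ is odd and rises by $3\varepsilon_i$ if $k$ is even.

For fixed $d$, all slopes are $1+O(\varepsilon)$. We may therefore assume that they are positive and that consecutive gaps between the $t_k$ differ by a factor of at most two.

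The function $E$ can have corners only at the integers $0<j<N$. Write $j=k2^{d-i}$ with $k$ odd. By the chain rule, the slope of $E$ changes at $j$ by
$$-\varepsilon_i+3\sum_{i'>i}\varepsilon_{i'}+O(\varepsilon^2)\le-\varepsilon_i/4+O(\varepsilon^2),$$
which is negative for small $\varepsilon$. The leftmost slope of $E$ is $1$, so $E$ is as claimed.

It remains to write $\lambda_i$ as a minimum. For even $k$ with $0<k<2^i$, let $\beta_k$ be the tent function supported on $[t_{k-1},t_{k+1}]$ whose peak is at $t_k$ and has height $\varepsilon_i\max\{t_k-t_{k-1},t_{k+1}-t_k\}$. Its slope rises by at least $\varepsilon_i$ at each end and falls by at most $3\varepsilon_i$ at the peak. Also put
$$\beta_0(t)=\varepsilon_i\max\{0,t_1-t\},\qquad\beta_{2^i}(t)=\varepsilon_i\max\{0,t-t_{2^i-1}\}.$$
For $a\in\{0,1\}$, define
$$p_{i,a}=\lambda_i+\sum_{k\equiv2a\ (\mathrm{mod}\ 4)}\beta_k.$$

For odd $k$, exactly one of $\beta_{k-1},\beta_{k+1}$ occurs in this sum, and it compensates for the fall in the slope of $\lambda_i$ at $t_k$. For even $k$, the rise in the slope of $\lambda_i$ compensates for a peak. Thus $p_{i,a}$ is convex. It is increasing because its leftmost slope is at least $1-\varepsilon_i$. At most one $\beta_k$ is positive at any point, so $\min\{p_{i,0},p_{i,1}\}=\lambda_i$. ∎

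*Proof of Theorem 3.* **The models.** Let $\kappa>0$ be the smallest fall in slope at a corner of $E$. The function $E^{-1}$ is convex and has a corner at $E(j)$ for $0<j<N$. Choose an increasing rational affine function $\ell_j$ that supports $E^{-1}$ at this point only. Put $Z_j=E([j-\tfrac13,j+\tfrac13])$. Choose a rational $\delta>0$ such that
$$N\delta\le\tfrac13,\qquad 2N\delta<\kappa,\qquad \ell_j\le E^{-1}-\delta\ \text{ outside }Z_j\text{ for all }j.$$
The maps
$$q_0=\max\{0,E^{-1}-\delta\},\qquad q_j=\max\{q_0,\ell_j\}$$
are convex and nondecreasing, and $q_j=q_0$ outside $Z_j$.

For $0\le j<N$, the model $M_j$ has states $S^0=u_0,u_1,\dots,u_d$ and a base state of cost $N$. Its edges are:

- an identity edge from $u_0$ to the base state;
- an edge from $u_0$ to $u_d$ with map $q_j$, called the *special edge*;
- two edges from $u_i$ to $u_{i-1}$ with maps $p_{i,0},p_{i,1}$, for $1\le i\le d$.

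The best map for one round of the cycle is $q_j\circ E$. In $M_0$ it is $t\mapsto\max\{0,t-\delta\}$, so the optimum is $0$. For $j\ge1$ it is nondecreasing and fixes $j$, so every solution of $M_j$ costs at least $j\ge1$.

**What a query reveals.** Say that a query *exposes* $j$ if its answers in $M_0$ and $M_j$ differ. An evaluation at $z$ can expose $j$ only if it concerns the special edge and $r(z)\in Z_j$. It therefore exposes at most one index.

We claim that a limit query $(C,c)$ whose walk makes $\rho$ rounds exposes at most $5\rho$ indices. We may assume $\rho\le N$. If $\varphi_C(c)\ge c$ in $M_0$, the same holds in every $M_j$, and all answers equal $c$.

Otherwise, follow the real orbit of $r(c)$ under repeated passes through $C$ in $M_0$. The values at each fixed position of $C$ are nonincreasing from one pass to the next. If no argument of the special edge lies in the closed set $Z_j$, then the orbits of $c$ in $M_0$ and $M_j$ agree, and $j$ is not exposed.

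Fix one occurrence of the special edge in $C$. Let $p$ be the composite of the $d$ maps applied just before it, read cyclically. Then $p$ is convex and $p\ge E$. After the first pass, each argument of this occurrence is $p(y)$, where $y$ is the value at the start of its round.

The value at the same position one pass later is at most $y$. It is also at least $E^{-1}(p(y))-\rho\delta$, because no round lowers a value by more than $\delta$. Hence
$$y\le E^{-1}(p(y))\le y+N\delta.\tag{3}$$
Since $E$ has slopes at most $1$, the point $y$ lies in
$$Y=\{t:p(t)-E(t)\le N\delta\}.$$
This set is an interval, as $p-E$ is convex. By (3), $p(y)\in Z_j$ also forces $|y-j|\le2/3$.

Suppose that this happens for five indices, and let $j$ be the middle one. Then $[j-1,j+1]\subseteq Y$. As $p-E\ge0$, the second difference
$$(p-E)(j-1)-2(p-E)(j)+(p-E)(j+1)$$
is at most $2N\delta$. It is at least $\kappa$, because $p$ is convex and the slope of $E$ falls by at least $\kappa$ at $j$. This contradicts the choice of $\delta$. Counting the first pass, each occurrence thus accounts for at most five indices, which proves the claim.

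**Counting.** Run the algorithm on $M_0$ and $M_j$ with the same random bits. The runs agree until $j$ is exposed. Since the correct answers differ, the run on $M_0$ exposes each $j\ge1$ with probability at least $1/3$. It therefore exposes at least $(N-1)/3$ indices in expectation, and at most five per unit of charge. ∎

## 7. Conclusion and Future Work

Heuristic search with dominance, dual bounds, and forced transitions does not need a monoid, and improving cycles do not prevent a polynomial bound. With one stable interval per map, a finite model reduces to polynomially many single-cycle problems. With two, it does not.

Our guarantees concern a new algorithm, which we have not implemented, and we have not optimized the degree of its running time. It would be useful to update its values incrementally after each expansion. We leave open whether Algorithm 1 can be made deterministic with polynomial running time for every connected family.
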